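# Decentralized Nonconvex Optimization with Nested Differential Compression: Communication Bounds Independent of Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DC-DGD algorithm of Zhang, Liu, Zhu and Bentley reaches gradient norm $\epsilon$ with $O(n\epsilon^{-3})$ compressed transmissions, for smooth objectives and sufficiently accurate compressors. Later gossip and token methods reduce the exponent to $\epsilon^{-2}$, but their bounds remain at least linear in the number of nodes $n$ and in the smoothness constant. We give an algorithm whose communication cost does not involve the smoothness constant. It requires that the objectives of two nodes at distance $r$ have a $\delta(r)$-smooth difference. On a known network with spectral gap at least $\rho$, it sends $O(d\sqrt{nr_*}\,\delta(r_*)\Delta/\epsilon^2)$ bits in expectation after initialization. Here $d$ is the dimension, $\Delta$ is the initial objective gap, and $r_*=\min\{n,\rho^{-1/2}\}$. The algorithm uses a shared seed, a root node and unrestricted local computation, and it can be run with any state-dependent compressor. For small $\epsilon$ and large $d$, we prove a lower bound for all randomized first-order protocols with subexponentially many steps. The bounds match up to an absolute constant in the worst case over networks with given $n$ and $\rho$. On each individual network they match up to a polylogarithm of the diameter.**

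## I. Introduction

Let $G$ be a connected undirected network with $n\ge2$ nodes and diameter $D$. Node $i$ has first-order access to a possibly nonconvex function $f_i$. The nodes seek a point with $\|\nabla f(x)\|\le\epsilon$ for the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

We measure cost by the total communication over all nodes, and we charge every hop.

Zhang, Liu, Zhu and Bentley [1] combined decentralized gradient descent [2] with compressed differences of successive iterates. Let the consensus matrix have eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$ and spectral gap $1-\max\{|\lambda_2|,|\lambda_n|\}\ge\rho>0$. Their main theorem assumes $L$-smooth local objectives, a growth condition, and relative compression variance $\eta^2<(1+\lambda_n)/(1-\lambda_n)$. It gives squared gradient norm $O(T^{-2/3})$ after $T$ iterations, hence after $nT$ transmissions.

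Subsequent methods remove the restriction on $\eta$ and attain the rate $O(1/T)$ [3]–[5]. Their cost bounds are still at least $nL\Delta/\epsilon^2$, because every node speaks in every iteration and the number of iterations grows with $L$. Yet identical objectives need no communication, however large $L$ is. We therefore ask how many bits are needed in terms of the network and of the differences between the objectives.

We describe these differences by a *profile*: a function $\delta:(0,\infty)\to(0,\infty)$ such that $\delta(r)$ is nondecreasing and $\delta(r)/r$ is nonincreasing. We require

$$\nabla f_i-\nabla f_j\ \text{ to be }\ \delta(\operatorname{dist}(i,j))\text{-Lipschitz for all } i\ne j.\tag{2}$$

Every instance in [1] satisfies (2) with $\delta\equiv2L$. A smaller constant profile expresses second-order similarity. The profile $\delta(r)=\delta_1r$ constrains only neighboring nodes. Our contributions are as follows.

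- We propose Nested Differential Compression (NDC). Under Assumption 1 below, which requires neither smoothness of the $f_i$ nor a growth condition, NDC sends $O(d\sqrt{nr_*}\,\delta(r_*)\Delta/\epsilon^2)$ bits in expectation after initialization, where $r_*=\min\{n,\rho^{-1/2}\}$.
- NDC can be run with every state-dependent compressor. In the setting of [1], the leading term in its number of transmissions is $O((1+\eta^2)\min\{n,\sqrt n\rho^{-1/4}\}L\Delta/\epsilon^2)$.
- For small $\epsilon$ and large $d$, we prove a lower bound in bits. It allows arbitrary encodings and arbitrary randomized first-order protocols with subexponentially many steps. For every profile, it matches the upper bound up to an absolute constant in the worst case over networks with given $n$ and $\rho$.

Section II reviews earlier work. Section III gives the algorithm and its guarantees. Section IV treats general compressors and the lower bound, and Section V compares the bounds on specific networks. Section VI concludes. The longer proofs are in the appendices. Throughout, $c$ and $C$ denote positive absolute constants.

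## II. Related Works

### A. Compression Methods

**Definition 1** ([1])**.** *A random operator $\mathcal C$ is a state-dependent compressor with parameter $\eta$ if, conditionally on the past, $\mathbb E\,\mathcal C(z)=z$ and $\mathbb E\|\mathcal C(z)-z\|^2\le\eta^2\|z\|^2$ for all $z$.*

The sparsifier, ternary and hybrid operators in [1] are examples. We use three known compression ideas. The first is unbiased random rounding [8]. The second is the lattice coloring of Davies et al. [9], whose cost depends on the distance between the sender's and the receiver's vectors rather than on their norms. The third is repeated compression of a residual, as in [10].

### B. Existing Algorithms and Lower Bounds

The table gives leading terms for the total number of transmitted vectors. Initialization terms are omitted, and a broadcast is counted once.

| Method | Compression | Transmissions |
|---|---|---|
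| DC-DGD [1] | restricted $\eta$ | $n\epsilon^{-3}$, other constants omitted |
| BEER [3], MoTEF [4] | any $\eta$ | $(1+\eta^2)\,n\rho^{-3}L\Delta/\epsilon^2$ |
| CED-EF [5] | any $\eta$ | $(1+\eta^2)\,n\rho^{-2}L\Delta/\epsilon^2$ |
| Accelerated gossip [6] | none | $n\rho^{-1/2}L\Delta/\epsilon^2$ |
| MC-SAG [7] | none | $\tau_{\rm hit}L\Delta/\epsilon^2$ up to logarithms, with hitting time $\tau_{\rm hit}\ge n-1$ |
| NDC | any $\eta$ | $(1+\eta^2)\sqrt{nr_*}\,\delta(r_*)\Delta/\epsilon^2$ |

The closest algorithmic work concerns a server that reaches each client directly. Local subproblems that exploit similarity go back to DANE [11]. Jiang, Rodomanov and Stich [12] combine such subproblems with variance reduction for nonconvex objectives, and our step at the root is of this kind. The $\sqrt n$ saving from sampling gradient differences is known from SPIDER [13]. Nested reference points are due to Zhou, Xu and Gu [14], and a dyadic arrangement of gradient differences appears in [15].

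Our setting differs from these in three ways. 1) A sample must be paid for along its whole route. 2) Reference points must be delivered with finitely many bits to nodes that rarely participate. 3) Dissimilarity may depend on distance.

Lower bounds with compression in [10], [16] restrict the algorithm or the compressor. Lower bounds in bits for convex problems begin with Tsitsiklis and Luo [17]. Our hard instance borrows hidden chains and gates from [18], [19]. It spreads a weak signal over many components, as Peng, Tang and Jia [20] do for gradient complexity. Adding costs over disjoint cuts is standard in network communication complexity [21]. Our estimate for sums of conditioned Gaussians is a variant of the density bounds in [23], and we derive it from Beckner's inequality [22].

## III. Nested Differential Compression

We describe NDC in Section III-A and state its guarantees in Section III-B.

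### A. Algorithm

The nodes know $G$, $\delta$, $\epsilon$, and the constants $\Delta,\zeta$ of Assumption 1. They share a random seed. By rescaling $x$ and the objectives, we work in units in which

$$\delta(D)=1,\qquad \epsilon=21.\tag{3}$$

**Messages.** Let $\mathbb G_s=(s/\sqrt d)\mathbb Z^d$. Write $[z]_s$ for the unbiased random rounding of each coordinate of $z$ to an adjacent grid value. Thus $\|[z]_s-z\|\le s$.

**Lemma 1** (cf. [9])**.** *Suppose a sender holds $v\in\mathbb G_s$ and a number $b$, and a receiver holds $z$ with $\|v-z\|\le b$. Then a prefix-free message of at least $d$ and at most $Cd\log(2+b/s)$ bits lets the receiver recover $v$ exactly.*

**The tree.** Consider a rooted tree on the nodes, with root $o$ and parent map $\pi$. Its edges need not belong to $G$, and messages on them follow shortest paths. Let $\mu_i$ be the fraction of nodes in the subtree of $i$. For $i\ne o$, let $\ell_i$ be the diameter in $G$ of this subtree together with $\pi(i)$, and put $\delta_i=\delta(\ell_i)$.

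Call the tree *balanced* if $\mu_{\pi(i)}\ge2\mu_i$ for all $i\ne o$. Define

$$\Phi=\min_{\text{balanced trees}}\Big(\sum_{i\ne o}(\mu_i\ell_i\delta_i)^{2/3}\Big)^{3/2},\tag{4}$$

and fix a minimizing tree. Any other balanced tree can be used with its own value in (4). Appendix B constructs one greedily.

Set $m_o=0$ and assign the periods

$$\hat m_i=\frac1{11}\Big(\frac{\ell_i}{\Phi\mu_i^2\delta_i^2}\Big)^{1/3},\qquad m_i=\max\big\{\hat m_i,\sqrt{3/2}\;m_{\pi(i)}\big\}.$$

For each level $j\ge0$, set $p_{oj}=1$, and for $i\ne o$ set

$$\theta_{ij}=2^j/m_i,\qquad p_{ij}=\min\{1,\theta_{ij}^{3/2}\},\qquad s_{ij}=2^j\delta_i\min\{1,\theta_{ij}^{-3/2}\}.$$

Let $T=2^J$, where $J\ge0$ is the least integer with $2^J\ge\Delta$. The root keeps reference points $y^0,\dots,y^J$ and estimates $g^0,\dots,g^J$.

**A level-$j$ probe.** The root is always invited. An invited node $i$ invites each child $k$ independently with probability $p_{kj}/p_{ij}$, using the shared seed.

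*Downward pass.* Each invited $i\ne o$ receives $y^j,y^{j+1}\in\mathbb G_{2^j}$ from its parent by Lemma 1. The side information is $y^l$, where $l$ is the least level above $j$ with $2^l\ge m_i$ or $l=J$.

*Upward pass.* Each invited node computes $a_i=\nabla f_i(y^j)-\nabla f_i(y^{j+1})$ and

$$\hat a_i=a_i+\sum_{k\text{ invited child of }i}\frac{p_{ij}\mu_k}{p_{kj}\mu_i}\big([\hat a_k]_{s_{kj}}-a_i\big).\tag{5}$$

If $i\ne o$, it sends $[\hat a_i]_{s_{ij}}$ to its parent by Lemma 1. The side information is $a_{\pi(i)}$, and the distance bound is

$$b_i=\|[\hat a_i]_{s_{ij}}-a_i\|+\delta_i\|y^j-y^{j+1}\|.\tag{6}$$

The probe returns $\hat a_o-a_o$.

---

**Algorithm: Nested Differential Compression (NDC).**

**Initialization:**

1. Set $x_0=y^J=0$.
2. On a spanning tree of $G$ rooted at $o$, run the upward pass with that tree's subtree fractions and $a_i=\nabla f_i(0)$. Use probabilities $1$, resolution $1/(2n)$ and distance bound $n\zeta+1$. Call the result $g^J$.

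**Main Loop** ($t=0,\dots,T-1$)**:**

3. For $j=J-1,\dots,0$, if $2^j$ divides $t$, let $y^j$ be a nearest point of $\mathbb G_{2^j}$ to $x_t$. Then run a level-$j$ probe and store its result in $g^j$.
4. The root sets $g_t=\sum_{j=0}^Jg^j$ and
$$\phi_t(x)=f_o(x)+\langle g_t,x\rangle+\tfrac52\|x-x_t\|^2.$$
By a deterministic local method, it finds $x_{t+1}$ with $\phi_t(x_{t+1})\le\phi_t(x_t)$ and $\|\nabla\phi_t(x_{t+1})\|\le1$.

**Output:** the root returns $\hat x$, drawn uniformly from $x_1,\dots,x_T$.

---

Three observations show that these steps are well defined. 1) A node with $m_i\le2^l$ is invited to every level-$l$ probe, as are its ancestors. Hence both ends of a downward message know the current $y^l$. 2) The bound (6) is valid by (2). It involves only differences between nodes, which is why no smoothness constant enters the cost. 3) The function $h=f-f_o$ is $1$-smooth by (2) and (3). If $f$ is bounded below, $\phi_t$ is therefore coercive, and gradient descent with backtracking completes Step 4.

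### B. Convergence Guarantees

**Assumption 1.** *The functions $f_i$ are continuously differentiable and satisfy:*

- *(Lower boundedness) $f(0)-\inf f\le\Delta$;*
- *(Smooth differences) condition (2) holds for a profile $\delta$;*
- *(Initial disagreement) $\|\nabla f_i(0)-\nabla f_j(0)\|\le\zeta$ for adjacent $i,j$.*

The last item concerns a single point, so it always holds for some $\zeta$.

We first bound the error of one probe. Write $k\prec i$ if $k$ is a strict descendant of $i$. For $i\ne o$, put

$$\omega_i=(\mu_i\delta_im_i)^2,\qquad \kappa_{ij}=\min\{\theta_{ij}^{1/2},\theta_{ij}^{-1}\}.$$

**Theorem 1.** *Under Assumption 1, condition on the history before a level-$j$ probe and on node $i$ being invited. Let $X=2^{-j}\|y^j-y^{j+1}\|$, and let $\bar a_i$ be the mean of $a_k$ over the whole subtree of $i$. Then $\mathbb E\hat a_i=\bar a_i$ and*

$$\mathbb E\|\hat a_i-\bar a_i\|^2\le\frac{p_{ij}}{\mu_i^2}(1+X^2)\sum_{k\prec i}\omega_k\kappa_{kj}.\tag{7}$$

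The weights $\kappa_{kj}$ decay geometrically on both sides of the level where $2^j\approx m_k$. As a result, summing over the levels costs no logarithm. This gives our main theorem.

**Theorem 2.** *Under Assumption 1, NDC returns a point with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. The expected total number of transmitted bits is at most*

$$Cd\Big(\frac{\Phi\Delta}{\epsilon^2}+n\log\big(n+\zeta/\epsilon\big)\Big).\tag{8}$$

*If $f_o$ is also $L$-smooth, all executions of Step 4 together need $O\big((1+L/\delta(D))(1+\delta(D)\Delta/\epsilon^2)\big)$ local gradient evaluations in expectation.*

Next we bound $\Phi$ through the spectral gap. A consensus matrix is nonnegative, symmetric and doubly stochastic, and it vanishes between distinct nonadjacent nodes.

**Theorem 3.** *If $G$ has a consensus matrix with spectral gap at least $\rho\in(0,1]$, then*

$$\Phi\le C\sqrt{nr_*}\;\delta(r_*),\qquad r_*=\min\{n,\rho^{-1/2}\}.\tag{9}$$

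Only the dissimilarity at distance $r_*$ appears in (9). When the spectral gap is bounded below, the leading cost is $O(d\sqrt n\,\delta(1)\Delta/\epsilon^2)$, which involves only the dissimilarity of neighbors.

## IV. Compression Extension: Arbitrary Operators and a Lower Bound

### A. State-Dependent Compressors

A *packet* is one output of $\mathcal C$, sent over one link, together with one framing bit.

**Corollary 1.** *Under Assumption 1, for every state-dependent compressor with known parameter $\eta<\infty$, NDC can be executed by sending only packets. The expected number of packets is at most*

$$C(1+\eta^2)\Big(\frac{\sqrt{nr_*}\,\delta(r_*)\Delta}{\epsilon^2}+n\log(n+\zeta/\epsilon)\Big).$$

*Proof.* By a volume comparison, the unit ball contains $2^d$ points at mutual distance at least $1/2$. Encode a block of $d$ bits as one such point $z$. Starting from $z_0=0$, the sender transmits $\mathcal C(z-z_k)$, and both ends set

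$$z_{k+1}=z_k+\mathcal C(z-z_k)/(1+\eta^2).$$

Definition 1 gives $\mathbb E\|z-z_k\|^2\le(1-1/(1+\eta^2))^k$. The framing bit marks the first packet after which $\|z-z_k\|<1/4$, and the receiver then decodes without error. By Markov's inequality, this takes $O(1+\eta^2)$ packets in expectation. Every NDC message has at least $d$ bits, so splitting it into blocks at most doubles its length. Apply Theorems 2 and 3. ∎

With $\delta\equiv2L$, this improves the guarantee of [1] from $\epsilon^{-3}$ to $\epsilon^{-2}$ and removes the growth condition and the restriction on $\eta$. It also replaces the factor $n\rho^{-2}$ of [5] by $\min\{n,\sqrt n\rho^{-1/4}\}$.

### B. A Lower Bound for All Encodings

A *protocol* runs for at most $q$ slots. In each slot, every node may query the value and gradient of its own function at one point. It may then broadcast a string from a fixed prefix-free set to its neighbors. Its actions are arbitrary measurable functions of its oracle answers, the strings it has heard, and a shared seed. A designated node outputs a point at the end.

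To prevent silence from being a free channel, either the seed determines who speaks in each slot, or every string names its sender and slot. The cost is the total length of the strings, with each broadcast charged once.

Define

$$\Psi=\max\ \frac{r\,\delta(r)\,\nu N^{3/2}}{n}.\tag{10}$$

The maximum is over integers $N\ge2$ and $\nu,r\ge1$ for which $G$ contains $N$ sets of $\nu$ nodes at mutual distance at least $r$. Taking singletons gives $\Psi\ge\sqrt n\,\delta(1)$.

**Theorem 4.** *Let $M=\delta(D)\Delta/\epsilon^2$. Suppose that*

$$\Psi\Delta/\epsilon^2\ge Cn,\qquad \zeta\ge128n\epsilon,\qquad d\ge CM\log(nqM).\tag{11}$$

*Consider the instances satisfying Assumption 1 in which every $f_i$ is $\delta(D)$-smooth. If a protocol returns $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $1/2$ on each of them, then on one of them its expected cost is at least $c\,d\Psi\Delta/\epsilon^2$ bits.*

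On these instances NDC is such a protocol, with $q$ polynomial in $n$ and $M$. To see this, run it with accuracy $\epsilon/2$ and stop the local solver at a large constant multiple of its expected query count. Markov's inequality gives success probability at least $1/2$.

## V. Network Study

We now compare the two bounds.

**Theorem 5.** *The following hold for every profile $\delta$.*

1. *For every $n\ge2$ and $\rho\in(0,1]$, some $n$-node network has a consensus matrix with spectral gap at least $\rho$ and satisfies $\Psi\ge c\sqrt{nr_*}\,\delta(r_*)$.*
2. *Every connected network satisfies $\Phi\le C\Psi\log^3(2D)$.*

*Moreover, consider the $a$-dimensional torus with equal sides and $\delta(r)=\delta_1r^\gamma$, where $0\le\gamma\le1$ and $a\ne2+2\gamma$. Then both $\Phi$ and $\Psi$ are of order $\delta_1\max\{\sqrt n,\,n^{(1+\gamma)/a}\}$, with constants depending only on $a$ and $\gamma$.*

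Theorems 2–5 give the following conclusion.

**Corollary 2.** *Fix $n,\rho,\delta$ and $\Delta,\zeta>0$, and let $\epsilon$ be sufficiently small. Let $q$ exceed a suitable polynomial in $n$ and $\delta(n)\Delta/\epsilon^2$, and let $d$ satisfy (11) with $M=\delta(n)\Delta/\epsilon^2$. For the instances and protocols of Theorem 4, the optimal expected cost, in the worst case over $n$-node networks with spectral gap at least $\rho$, is*

$$\Theta\big(d\sqrt{nr_*}\,\delta(r_*)\,\Delta/\epsilon^2\big)\ \text{bits},$$

*with absolute constants.*

For a constant profile, the network factor is therefore of order $n$ on a ring. It is of order $\sqrt n$ on expanders and on tori of fixed dimension at least three. In the regime of Theorem 4, a three-dimensional torus thus has the same leading cost as a complete graph, although its spectral gap tends to zero.

## VI. Conclusion

We bounded the communication needed for decentralized nonconvex optimization in terms of the network and the dissimilarity profile, with no dependence on smoothness. For small $\epsilon$ and large $d$, the bound in bits is optimal up to a constant over networks of given size and spectral gap.

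Several limitations remain. First, NDC uses a root and knowledge of the topology, and we make no claim that its latency is optimal. Second, the codes in Lemma 1 and Corollary 1 are not shown to be computationally efficient, and we report no experiments. Third, a polylogarithmic gap remains on some individual networks, including the two-dimensional torus with a constant profile. Finally, the lower bound concerns bits, and it does not show that the factor $1+\eta^2$ in Corollary 1 is necessary.

## Appendix A. Analysis of NDC

We use the standard fact that a ball of radius $b$ in $\mathbb R^d$ has volume at most $(2\pi e\,b^2/d)^{d/2}$.

**Proof of Lemma 1.** Let $k\ge0$ be the least integer with $b\le2^ks$. The grid cube centered at a grid point has circumradius $s/2$. Comparing volumes, a ball of radius $2^{k+1}s$ contains at most

$$\big(\sqrt{2\pi e}\,(2^{k+1}+\tfrac12)\big)^d\le2^{(k+4)d}$$

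grid points. Hence the grid has a greedy coloring with $2^{(k+4)d}$ colors in which distinct points within distance $2^{k+1}s$ have different colors. Send $k$ in unary, followed by the color of $v$. Exactly one point of that color lies within $2^ks$ of $z$. ∎

**Proof of Theorem 1.** Drop the index $j$. Unbiasedness follows by induction from (5), because $\mu_i=1/n+\sum_k\mu_k$, with the sum over the children of $i$.

Let $V_i$ be the variance in (7), and put $W_i=\mu_i^2V_i/p_i$. The contributions of different children are independent, so

$$V_i\le\sum_{k:\pi(k)=i}\frac{\mu_k^2}{\mu_i^2}\Big[\frac{p_i}{p_k}(V_k+s_k^2)+\Big(\frac{p_i}{p_k}-1\Big)\|\bar a_k-a_i\|^2\Big].$$

By (2), $\|\bar a_k-a_i\|\le2^j\delta_kX$. Checking the cases $\theta_k<1$ and $\theta_k\ge1$ gives

$$\mu_k^2s_k^2/p_k=\omega_k\kappa_k,\qquad (1/p_k-1)\,4^j\mu_k^2\delta_k^2\le\omega_k\kappa_k.\tag{12}$$

Since $p_i\le1$, we obtain $W_i\le\sum_{k:\pi(k)=i}[W_k+(1+X^2)\omega_k\kappa_k]$. Induction proves (7). ∎

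**Proof of Theorem 2.** The statement is invariant under rescaling, so assume (3). Every random variable takes finitely many values, so all moments are finite.

*Step 1: the periods.* For $i\ne o$, put $B_i=\omega_i^{-1}\sum_{k\prec i}\omega_k(m_i/m_k)^{1/2}$. We claim that

$$\sum_i\omega_i\le\frac4{121},\qquad \frac{\ell_i}{m_i}\le11^3\Phi\,\omega_i,\qquad \sum_i\omega_iB_i\le C.\tag{13}$$

By (4), $\sum_i(\mu_i\delta_i\hat m_i)^2=1/121$. Each $m_k^2$ equals $(3/2)^u\hat m_i^2$ for some non-root ancestor $i$ that lies $u\ge0$ generations above $k$. Also $\delta_k\le\delta_i$. By balance, the nodes $u$ generations below $i$ satisfy $\sum_k\mu_k^2\le2^{-u}\mu_i^2$. Summing $(3/4)^u$ proves the first claim.

The second claim is a restatement of $m_i^3\ge\hat m_i^3$. The third follows by exchanging the sums, since the periods grow geometrically down the tree.

Geometric summation also gives, for each $i\ne o$,

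$$\sum_j\kappa_{ij}\le5.5,\qquad \sum_j\kappa_{ij}(1+|\log\theta_{ij}|)\le C.\tag{14}$$

*Step 2: the gradient error.* For a sequence $Z_t$, write $\|Z\|_*^2=T^{-1}\sum_{t<T}\mathbb E\|Z_t\|^2$. Let $u_t=x_{t+1}-x_t$ and $R=\|u\|_*$.

Let $y_t^j$ be the value of $y^j$ after Step 3 of iteration $t$. It lies within $2^{j-1}$ of $x_{t_j}$, where $t_j=2^j\lfloor t/2^j\rfloor$. For $j<l$, Cauchy–Schwarz gives

$$\|x_{t_j}-x_{t_l}\|^2\le2^l\sum_{t_l\le t'<t_l+2^l}\|u_{t'}\|^2.$$

Averaging over $t$ and adding the rounding errors yields

$$\|y^j-y^l\|_*\le2^l(R+1).\tag{15}$$

Let $\xi_t^j$ be the current $g^j$ minus $\nabla h(y_t^j)-\nabla h(y_t^{j+1})$. Whenever $y^{j+1}$ changes, level $j$ is probed again in the same iteration. Hence $\xi_t^j$ is the error of the latest level-$j$ probe.

For fixed $t$, these probes occupy distinct deterministic positions in the execution. Each error has mean zero given the preceding history, so the errors are orthogonal. By (7) at the root and (13)–(15),

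$$\Big\|\sum_{j<J}\xi^j\Big\|_*^2\le\big(1+4(R+1)^2\big)\cdot5.5\cdot\frac4{121}\le(R+1)^2.$$

During initialization, $\hat a_i-\bar a_i$ is a sum of fewer than $n$ rounding errors with coefficients at most $1$. Its norm is thus at most $1/2$. This validates the distance bound $n\zeta+1$, and it gives $\|g^J-\nabla h(0)\|\le1/2$. Also $\|\nabla h(y_t^0)-\nabla h(x_t)\|\le1/2$. Telescoping over the levels, the error $e_t=g_t-\nabla h(x_t)$ satisfies

$$\|e\|_*\le R+2.\tag{16}$$

*Step 3: stationarity.* Since $h$ is $1$-smooth,

$$0\le\phi_t(x_t)-\phi_t(x_{t+1})\le f(x_t)-f(x_{t+1})-\langle e_t,u_t\rangle-2\|u_t\|^2.\tag{17}$$

Averaging and using $T\ge\Delta$ gives $2R^2\le1+R(R+2)$. Hence $R<5/2$. Next,

$$\nabla f(x_{t+1})=\nabla\phi_t(x_{t+1})-e_t+\nabla h(x_{t+1})-\nabla h(x_t)-5u_t.$$

Therefore $(\mathbb E\|\nabla f(\hat x)\|^2)^{1/2}\le1+(R+2)+6R<21=\epsilon$.

By (17), the expected total decrease of the functions $\phi_t$ is at most $13T$. If $f_o$ is $L$-smooth, a gradient step of size $1/(L+5)$ lowers $\phi_t$ by at least $1/(2L+10)$ whenever $\|\nabla\phi_t\|>1$. This proves the claim about local gradient evaluations.

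*Step 4: bits.* Initialization costs $O(dn\log(n+\zeta))$ by Lemma 1. Now consider an invited node $i\ne o$ in a level-$j$ probe. Invitations are independent of the preceding history.

The downward side information has level $l$ with $l-j\le1+|\log_2\theta_{ij}|$. The two downward messages therefore have total length at most

$$Cd\big(1+|\log\theta_{ij}|+4^{-l}\|y^j-y^l\|^2+4^{-l}\|y^{j+1}-y^l\|^2\big).$$

For the upward message, (6) gives $\mathbb Eb_i^2\le2V_i+2s_{ij}^2+4\cdot4^j\delta_i^2X^2$. Apply (7), (12) and the inequality $\kappa_{kj}\le\theta_{ij}^{1/2}(m_i/m_k)^{1/2}$. This yields

$$\mathbb Eb_i^2/s_{ij}^2\le C(1+X^2)(1+B_i)\max\{1,\theta_{ij}^3\}.$$

By Jensen's inequality, the expected length of the upward message is at most $Cd(1+X^2+B_i+|\log\theta_{ij}|)$.

The reference points of levels at least $j$ are constant between level-$j$ probes. So by (15) and $R<5/2$, the squared-distance terms above have expected average $O(1)$ over the $T/2^j$ probes.

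Each message travels at most $\ell_i$ hops. By (13), $2^{-j}p_{ij}\ell_i=\kappa_{ij}\ell_i/m_i\le C\Phi\omega_i\kappa_{ij}$. The expected cost of all probes is thus at most

$$CdT\Phi\sum_i\omega_i\sum_j\kappa_{ij}(1+B_i+|\log\theta_{ij}|)\le CdT\Phi.$$

If $T=1$ there are no probes, and otherwise $T<2\Delta$. This proves (8). ∎

## Appendix B. Network Estimates

**A greedy tree.** Put $r_k=4^k$ and $\varphi(r)=r\delta(r)$. Note that $\varphi(br)\le b^2\varphi(r)$ for $b\ge1$.

Initially every node is the head of a singleton cluster. In round $k\ge1$, scan the heads in nonincreasing order of their cluster sizes at the start of the round. A head that has not been absorbed survives. It absorbs all remaining unscanned heads at distance less than $r_k$ and becomes their parent.

One head remains after round $\lfloor\log_4D\rfloor+1$. The resulting tree is balanced, because a cluster is only absorbed by one at least as large.

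Before round $k$, every cluster has radius less than $r_k/3$. Hence a head absorbed in round $k$ has $\ell_i\le2r_k$. The survivors are at mutual distance at least $r_k$, and their clusters from before the round are at mutual distance at least $r_{k-1}$.

Let $E_k$ be the sum of $(\text{size})^{2/3}$ over the clusters after round $k$, omitting one largest cluster. The first head scanned in a round always survives, so

$$(n\Phi)^{2/3}\le16\sum_{k\ge0:\,r_k\le D}Y_k,\qquad Y_k=\varphi(r_k)^{2/3}E_k.\tag{18}$$

Let $v(x)$ be the least number of nodes in an open ball of radius $x$. At most $n/v(r_k/2)$ heads remain after round $k$. Hölder's inequality gives $E_k\le n\,v(r_k/2)^{-1/3}$, and hence

$$\Phi\le C\sqrt n\,\Big(\sum_{k\ge0:\,r_k\le D}\big(\varphi(r_k)^2/v(r_k/2)\big)^{1/3}\Big)^{3/2}.\tag{19}$$

**Proof of Theorem 3.** We first show that

$$v(x)\ge c\,x\max\{1,x/r_*\}^4\qquad(0<x\le D/2).\tag{20}$$

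Connectivity gives $v(x)\ge x$, which suffices if $r_*=n$. Otherwise let $w=\lceil2r_*\rceil\le3r_*$, and let $B(u)$ be the closed ball of integer radius $u$ about a fixed node.

Suppose $|B(u+w)|\le n/2$. Apply the spectral gap inequality for the consensus matrix $\mathbf W$ to the vector $z_i=(1-\operatorname{dist}(i,B(u))/w)_+$:

$$\frac\rho2|B(u)|\le\rho\sum_i(z_i-\bar z)^2\le\frac12\sum_{i,j}\mathbf W_{ij}(z_i-z_j)^2\le\frac{|B(u+w)|}{2w^2}.$$

Thus $|B(u+w)|\ge4|B(u)|$. For $j\ge1$, it follows that $|B(jw)|\ge4^{j-1}w$ whenever $|B(jw)|\le n/2$.

Together with connectivity, this proves the bound in (20) for every open ball with at most $n/2$ nodes. For $x\le D/2$ at least one such ball exists, since the balls about two nodes at distance $D$ are disjoint. So the bound holds for the smallest ball, which is (20).

Consequently, for $1\le r\le D$,

$$\varphi(r)^2/v(r/2)\le C\,r_*\delta(r_*)^2\min\{r/r_*,\,r_*/r\}.$$

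Summing the geometric series in (19) proves (9). ∎

**Proof of Theorem 5.** *Item 1.* If $r_*<5$, take the complete graph with uniform weights and use $\Psi\ge\sqrt n\,\delta(1)$.

Otherwise let $\ell=\lfloor r_*/5\rfloor$ and $N=\lfloor n/\ell\rfloor\ge5$. Divide the nodes into $N$ paths, each with between $\ell$ and $2\ell$ nodes. Join one endpoint of each path into a clique. Give weight $1/3$ to path edges and $1/(3N)$ to clique edges, and put the remaining weight on the diagonal.

For a vector $z$ with mean $\tilde z$ on the clique,

$$3z^\top(\mathbf I-\mathbf W)z=\sum_{\text{path edges }ij}(z_i-z_j)^2+\sum_{i\in\text{clique}}(z_i-\tilde z)^2.$$

Cauchy–Schwarz along the paths gives $\sum_i(z_i-\tilde z)^2\le24\ell^2z^\top(\mathbf I-\mathbf W)z$. Also $\lambda_n\ge-1/3$, because the diagonal entries are at least $1/3$. The spectral gap is therefore at least $1/(24\ell^2)\ge\rho$.

The outermost $\lceil\ell/2\rceil$ nodes of the paths form $N$ sets at mutual distance at least $\ell$. Hence $\Psi\ge c\sqrt{n\ell}\,\delta(\ell)$, and $\ell\ge r_*/10$ completes the proof.

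*Item 2.* Consider round $k$. Let $w_1\ge w_2\ge\cdots$ be the sizes of the survivors' clusters before the round, and let $w_N'$ be the corresponding sizes after it. Then $E_k\le\sum_{N\ge2}(w_N')^{2/3}$.

Suppose $w_N'>2^{12}w_N$. The clusters merged into survivor $N$ all have size at most $w_N$, so their $2/3$ powers sum to at least $16(w_N')^{2/3}$. It follows that

$$E_k\le E_{k-1}/16+256\sum_{N\ge2}w_N^{2/3}.$$

Put $r=r_{k-1}$. By (10), $\varphi(r)w_NN^{3/2}\le n\Psi$ for $N\ge2$. We use this for $N>n/r^4$. For smaller $N$ we use $w_N\le n/N$ and $\varphi(r)\le r^2\delta(1)$. Together these give

$$\sum_{N\ge2}(\varphi(r)w_N)^{2/3}\le3n\delta(1)^{2/3}+(1+4\ln r)(n\Psi)^{2/3}\le Ck\,(n\Psi)^{2/3}.$$

Thus $Y_k\le Y_{k-1}/2+Ck(n\Psi)^{2/3}$, while $Y_0\le(n\Psi)^{2/3}$. Summing in (18) proves item 2.

*Tori.* Here $D\asymp n^{1/a}$ and $v(x)\ge c_ax^a$ for $x\le D/2$. Since $a\ne2+2\gamma$, the series in (19) is geometric, which gives the upper bound on $\Phi$. Singletons give $\Psi\ge\delta_1\sqrt n$, and two opposite slabs give $\Psi\ge c_a\delta_1D^{1+\gamma}$. Finally, $\Psi\le C\Phi$ on every network, by comparing Theorems 2 and 4 as $\epsilon\to0$ with $d$ large. ∎

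## Appendix C. Proof of Theorem 4

Let $U_1,\dots,U_N$, $\nu$ and $r$ attain (10). Put $\alpha=\nu\sqrt N/n\le1$. The shells $\{i:\operatorname{dist}(i,U_k)=l\}$ with $0\le l<r/2$ are nonempty and pairwise disjoint, so $rN\le2n$. Therefore

$$\alpha\delta(r)=\Psi/(rN)\ge\Psi/(2n).\tag{21}$$

The instance has $S$ stages. To pass a stage, some node must approximate a sum of $N$ random vectors, which are held near the $N$ sets.

### 1) The functions

Let $d_2=\lfloor d/(2S)\rfloor$ and $d_1=d-Sd_2\ge d/2$. Write $x=(y,w_1,\dots,w_S)$ with $y\in\mathbb R^{d_1}$ and $w_t\in\mathbb R^{d_2}$.

Independently draw $u_{t,k}\sim\mathcal N(0,\mathbf I/d_1)$ and uniform unit vectors $v_t\in\mathbb R^{d_2}$. Put $\bar u_t=N^{-1/2}\sum_ku_{t,k}$. Call the draw *valid* if all $u_{t,k}$ and $\bar u_t$ have norm at most $2$. By Gaussian concentration, validity fails with probability at most $S(N+1)e^{-d_1/2}$.

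Let $b_k(i)$ be the multiple of $(1-\operatorname{dist}(i,U_k)/\lceil r/4\rceil)_+$ with $\sum_ib_k(i)=\nu$. The multiplier is at most $1$, and the supports of the $b_k$ are disjoint. Set $a_{t,i}=\sum_kb_k(i)u_{t,k}$. The mean of $a_{t,i}$ over $i$ is $\alpha\bar u_t$. For a valid draw, $\|a_{t,i}\|\le2$ and

$$\|a_{t,i}-a_{t,j}\|\le16\min\{1,\operatorname{dist}(i,j)/r\}\le16\,\delta(\operatorname{dist}(i,j))/\delta(r).\tag{22}$$

Fix three $C^\infty$ functions:

- $\chi$ equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and decreases strictly in between.
- $\psi$ is nondecreasing, constant on $[0,1/32]$ and zero on $[1/2,\infty)$. On $[1/16,1/4]$ it satisfies $\psi'\ge192\|\chi'\|_\infty+3$.
- $P(z)=\varrho(\|z\|)z/\|z\|$, where $\varrho(s)=s$ on $[0,3]$, $0\le\varrho'\le1$, and $\varrho$ is constant on $[4,\infty)$. Thus $\|P\|\le4$ and $P$ is $1$-Lipschitz.

With $z_t=\|w_t-v_t\|$, define

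$$A_t=\chi\Big(1+\sum_{t'<t}(1-\chi(16z_{t'}))^2\Big),\quad \Gamma_t=A_t(1-\chi(8z_t)),\quad \Lambda_t=\chi(32\|y-\bar u_t\|),$$

$$F_i=\alpha\Big[\frac{\|x\|^2}2+\sum_t\psi(z_t)-\sum_t\Gamma_t\big(8+\Lambda_t(4+\langle v_t,P(w_t)\rangle)\big)\Big]-\sum_t\Gamma_t\langle a_{t,i},P(y)\rangle.$$

The mean of the $F_i$ is $\alpha F$, where

$$F=\frac{\|x\|^2}2+\sum_t\psi(z_t)-\sum_t\Gamma_tH_t,\qquad H_t=8+\langle\bar u_t,P(y)\rangle+\Lambda_t(4+\langle v_t,P(w_t)\rangle).$$

For a valid draw, $0\le H_t\le24$.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, for every valid draw:*

1. *$F_i$ is $C_0$-smooth, and $F_i-F_j$ is $C_0\delta(\operatorname{dist}(i,j))/\delta(r)$-smooth;*
2. *$F(0)-\inf F\le C_0S$;*
3. *$\|\nabla F(x)\|>1/32$ unless $z_t\le1/16$ for all $t$.*

*Proof.* The radial cutoffs and $P$ have bounded first and second derivatives in operator norm, uniformly in the dimension. Let $\Sigma$ be the sum inside $A_t$. Its Hessian is block diagonal and bounded, and $\|\nabla\Sigma\|^2\le C\Sigma$. Since $A_t$ vanishes for $\Sigma\ge1$, the functions $A_t$ and $\Gamma_t$ also have bounded first and second derivatives.

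If $\Gamma_t>0$, then $z_t>1/8$ and $z_{t'}<1/8$ for all $t'<t$. So at most one $\Gamma_t$ is nonzero at any point. All derivatives of $\Gamma_t$ vanish wherever $\Gamma_t=0$. The Hessian of $\sum_t\psi(z_t)$ is block diagonal. Together with (22), these facts prove item 1.

Item 2 follows from $F(0)\le0$ and $F\ge S\psi(0)-24$.

For item 3, let $t$ be the first index with $z_t>1/16$. Then $A_t=1$. Put $e=(w_t-v_t)/z_t$.

Suppose first that $z_t\le1/4$, and differentiate in $w_t$ along $e$. The quadratic term contributes at least $-1$. The term $-\Gamma_tH_t$ contributes at least $-192\|\chi'\|_\infty-1$. Later terms contribute nonnegatively, because their $\Gamma_{t'}$ are nonincreasing in $z_t$ and $H_{t'}\ge0$. Earlier terms do not involve $w_t$. Adding $\psi'(z_t)$ gives a derivative of at least $1$.

Suppose next that $z_t>1/4$. Then $\Gamma_t=1$ and all other $\Gamma_{t'}$ vanish. There are two cases.

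- Let $\|y-\bar u_t\|>1/32$. If $\|y\|\le3$, then $\nabla_yF$ is $y-\bar u_t$ times a scalar that is at least $1$, because $\chi'\le0$. If $\|y\|>3$, then $\Lambda_t$ vanishes nearby and $\|\nabla_yF\|\ge3-2$.
- Let $\|y-\bar u_t\|\le1/32$, so that $\Lambda_t=1$. If $\|w_t\|\le3$, then $\nabla_{w_t}F=(z_t+\psi'(z_t))e$, which has norm above $1/4$. If $\|w_t\|>3$, then $\|\nabla_{w_t}F\|\ge3-1$. ∎

Now set

$$\sigma=\frac{32C_0\epsilon}{\alpha\delta(r)},\qquad f_i(x)=\frac{\delta(r)\sigma^2}{C_0}F_i(x/\sigma),\qquad S=\Big\lfloor\frac{\alpha\delta(r)\Delta}{(32C_0\epsilon)^2}\Big\rfloor.$$

By (11) and (21), $1\le S\le M$. By Lemma 2, a valid draw gives $\delta(D)$-smooth functions that satisfy (2) and have gap at most $\Delta$. At the origin, their gradients differ by at most $128\epsilon/\alpha\le128n\epsilon\le\zeta$. So Assumption 1 holds.

Moreover, $\nabla f(x)=32\epsilon\nabla F(x/\sigma)$. In the coordinates of $F$, which we use from now on, a successful output therefore has $z_S\le1/16$. We treat the output as one additional query.

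### 2) Truncated executions

Say that a query *opens* stage $t$ if $\|y-\bar u_t\|\le1/16$, and that it *hits* stage $t$ if $z_t\le1/2$. It *touches* stage $t$ if it does either.

Obtain $F_i^t$ from $F_i$ by replacing all terms in the three sums with index at least $t$ by

$$-A_t\big(8\alpha+\langle a_{t,i},P(y)\rangle\big).$$

The function $F_i^t$ depends only on the earlier stages and on $a_{t,i}$. The definitions give two identities:

- $F_i=F_i^t$ near every point that touches no stage $t'\ge t$;
- $F_i^t=F_i^{t-1}$ near every point that does not touch stage $t-1$.

Let $\mathcal E_t$ be the execution with oracles $F_i^t$ and the same seed. Let $\tau_t\le\infty$ be the first slot in which a query of $\mathcal E_t$ touches stage $t$, and put $\tau_0=1$. By the second identity, the seed and the stages before $t$ determine both $\tau_{t-1}$ and the part of $\mathcal E_t$ before that slot.

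For each integer $l$ with $\lceil r/4\rceil-1\le l<r/2$, let $Z_l$ be the set of nodes at distance exactly $l$ from some $U_k$. These sets are disjoint, and there are at least $r/4$ of them. Define two bad events.

**(a)** For some $t$, a query of $\mathcal E_t$ hits stage $t$ or touches a later stage.

**(b)** For some $t,l,\tau,i$, the query of node $i$ in slot $\tau$ of $\mathcal E_t$ opens stage $t$, although $Z_l$ sends at most $d_1N/2$ bits in the slots $[\tau_{t-1},\tau)$.

The execution $\mathcal E_t$ is independent of $v_t$ and of all later stages. A fixed query hits a stage only if the hidden unit vector has inner product at least $\sqrt3/2$ with a fixed unit vector. The cap bound $\Pr(\langle v,e\rangle\ge s)\le e^{-d_2s^2/2}$ [24] shows that this has probability at most $e^{-3d_2/8}$.

The Gaussian density of $\bar u_t$ is at most $(d_1/2\pi)^{d_1/2}$. So a fixed query opens a stage with probability at most $(e/256)^{d_1/2}$. Hence

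$$\Pr(\text{a})\le CS^2nq\,e^{-3d_2/8}.\tag{23}$$

### 3) The cost of opening a stage

Fix $t,l,\tau,i$, and condition on the seed and the earlier stages. Let $\Pi$ be the concatenation, ordered by slot and sender, of the strings sent by $Z_l$ during $[\tau_{t-1},\tau)$. By the definition of a protocol, $\Pi$ determines each string, its sender and its slot.

The regions $Q_k=\{j:\operatorname{dist}(j,U_k)\le l\}$ are disjoint. The oracles in $Q_k$ depend only on $u_{t,k}$, and the oracles outside all regions are fixed. Every string that leaves a region is sent by $Z_l$. Therefore $\Pi$ determines the behavior of the outside nodes, and $(\Pi,u_{t,k})$ determines the behavior of $Q_k$, up to and including the queries of slot $\tau$.

For a possible value $\varpi$ of $\Pi$, let $\mathcal R_k(\varpi)$ be the set of $u_{t,k}$ for which $Q_k$, simulated against $\varpi$, reproduces its own part of $\varpi$. Induction over the slots gives

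$$\{\Pi=\varpi\}=\mathcal R_1(\varpi)\times\dots\times\mathcal R_N(\varpi).$$

The query of node $i$ is determined by $\Pi$ and at most one vector $u_{t,k_0}$. Condition on that vector too, and put $K=N-1$. The values of $\Pi$ now correspond to disjoint product sets $\mathcal R$ for the other $K$ vectors.

We claim that the sum of these $K$ vectors, restricted to $\mathcal R$, has a sub-probability density bounded by

$$\Big(\frac{ed_1}{2\pi K}\Big)^{d_1/2}\Pr(\mathcal R)^{1-1/K}.\tag{24}$$

This is immediate for $K=1$. For $K\ge2$, let $p=K/(K-1)$. Beckner's inequality [22], for the Fourier kernel $e^{-2\pi\mathrm i\langle x,\xi\rangle}$ on $\mathbb R^{d_1}$, states that

$$\|\hat g\|_K\le\big(p^{1/p}/K^{1/K}\big)^{d_1/2}\|g\|_p.$$

Let $g_k$ be the Gaussian density restricted to $\mathcal R_k$. Then $\|g_k\|_p\le(d_1/2\pi)^{d_1/(2K)}\Pr(\mathcal R_k)^{1-1/K}$. By Fourier inversion and Hölder's inequality, the convolution of the $g_k$ is bounded by $\prod_k\|\hat g_k\|_K$. Since $p^{K/p}\le e$, this proves (24).

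On each $\mathcal R$, opening the stage requires the sum to lie in a fixed ball of radius $\sqrt N/16$. By (24) and $N\le2K$, this has probability at most

$$(e^2/128)^{d_1/2}\Pr(\mathcal R)^{1-1/K}\le4^{-d_1}\Pr(\mathcal R)^{1-1/K}.$$

There are at most $2^{d_1N/2+1}$ strings of length at most $d_1N/2$. By Hölder's inequality, the sum of $\Pr(\mathcal R)^{1-1/K}$ over them is at most $2^{(d_1N/2+1)/K}\le2^{d_1+1}$. A union bound over $t,l,\tau,i$ gives

$$\Pr(\text{b})\le CSn^2q\,2^{-d_1}.\tag{25}$$

### 4) Conclusion of the proof

By (11), (23) and (25), the probabilities of an invalid draw, of (a) and of (b) sum to at most $1/4$. So with probability at least $1/4$, the draw is valid, neither bad event occurs, and the protocol succeeds. Consider such an outcome.

Because (a) fails, the real execution agrees with $\mathcal E_t$ before slot $\tau_t$, for every $t$. A successful output hits stage $S$, so $\tau_S<\infty$.

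Whenever $\tau_t<\infty$, the touch in that slot is an opening. Because (b) fails, every $Z_l$ then sends more than $d_1N/2$ bits during $[\tau_{t-1},\tau_t)$. In particular, $\tau_{t-1}<\tau_t$.

By downward induction on $t$, these $S$ time intervals are finite and disjoint. The real execution therefore sends at least

$$S\cdot\frac r4\cdot\frac{d_1N}2\ \ge\ c\,d\,\alpha\delta(r)\,rN\,\frac{\Delta}{\epsilon^2}\ =\ c\,d\,\Psi\frac{\Delta}{\epsilon^2}$$

bits. Averaging over the valid draws gives one instance with the claimed expected cost. ∎
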